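# A SHORT PROOF OF $L^\infty$-STABILITY FOR A PARAMETRIC OPTIMAL CONTROL PROBLEM WITH MIXED POINTWISE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of a stability theorem of Kien, Qin and Wen. The problem has control-affine dynamics, a cost that is quadratic and uniformly convex in the control, and the constraints $g(t,x,w)+\varepsilon u\le0$ and $u\le0$. Under smoothness assumptions and a strict second-order condition, localized solutions are upper Hölder continuous of order $1/2$ in the $L^2$-norm of the control. The same holds in the $L^\infty$-norm if the components of $g$ stay away from zero along the reference trajectory, and in that case we also obtain the order $1$. The proof rests on a Lipschitz change of the control which makes the feasible set a fixed cone. It needs neither a constraint qualification nor multipliers for the perturbed problems.

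**Keywords.** Change of control variable; Mixed pointwise constraint; Second-order sufficient condition; Upper Hölder continuity.

## 1. Introduction

Given a parameter $w\in W:=L^\infty([0,1],\mathbb R^k)$, consider the problem $(P(w))$ of finding a couple $z=(x,u)\in Z:=C([0,1],\mathbb R^n)\times L^2([0,1],\mathbb R^m)$ which solves

$$I(z,w)=\int_0^1\big(\varphi_1(t,x,w)+\varphi_2(t,x,w)\cdot u+\varphi_3(w)|u|^2\big)dt\to\min \tag{1.1}$$

subject to

$$x(t)=x_0+\int_0^t\big(f_1(s,x(s),w(s))+f_2(s,w(s))u(s)\big)ds, \tag{1.2}$$

$$g(t,x(t),w(t))+\varepsilon u(t)\le0\quad\text{a.e.}, \tag{1.3}$$

$$u(t)\le0\quad\text{a.e.} \tag{1.4}$$

Here $\varepsilon>0$ and $\varphi_3:\mathbb R^k\to\mathbb R$ is continuous. The Carathéodory functions $\varphi_1,\varphi_2,f_1,f_2,g$ take values in $\mathbb R,\mathbb R^m,\mathbb R^n,\mathbb R^{n\times m},\mathbb R^m$, respectively. Inequalities, maxima and minima of vectors are taken componentwise. We write $\Phi(w)$ for the feasible set and fix $\bar w\in W$ and $\bar z=(\bar x,\bar u)\in\Phi(\bar w)$. The question is how far solutions near $\bar z$ can move when $\bar w$ is perturbed.

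Stability in the $L^2$-norm of the control was studied by Alt [1]; the general theory is presented in [3]. For (1.1)–(1.4), Kien, Qin and Wen [5] derived Hölder estimates in both $L^2$ and $L^\infty$ from a strict second-order condition. They verify Robinson's constraint qualification and apply abstract theorems on the Aubin property, on stability of minimizers and on boundedness of multipliers. They then estimate the perturbed adjoint states case by case. Son and Dao [7] follow a similar route for a boundary control problem. Lipschitz estimates for related elliptic and parabolic problems, under other hypotheses, are given in [2, 4].

Our purpose is to prove [5, Theorem 2.1] directly. When there is no control bound, a familiar device is to take $g+\varepsilon u$ as a new control (see, e.g., [6]). As noted in [5], this does not simplify $(P(w))$: it merely turns (1.4) into a mixed constraint. We use instead

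$$v=u+\varepsilon^{-1}\max\{g(t,x,w),0\}.$$

Then (1.3) and (1.4) together say exactly that $v\le0$, and the cost becomes

$$\int_0^1\varphi_3(w)|v|^2dt+G(v,w).$$

The substitution is not smooth, but $G$ is locally Lipschitz in $v$ for the $L^1$-norm. Together with quadratic growth, this gives the $L^2$-estimate and the boundedness of optimal controls. If the components of $g$ stay away from zero, then $G$ has a Lipschitz gradient with values in $L^\infty$, and this gives the $L^\infty$-estimate.

The abstract theorems and the perturbed adjoint equations of [5] are therefore not needed, and neither are its sign conditions on $f_{1x}$, $f_2$ and $g_x$. Three standard arguments remain, and we write them out. They are the compactness proof of quadratic growth (as in [5, Lemma 4.2]), the comparison of two costs on a fixed set (as in [3, Proposition 4.32]), and a pointwise projection formula (also used in [5]).

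Section 2 states the assumptions and results. Section 3 contains three lemmas, and Section 4 completes the proof.

## 2. Assumptions and main results

Let $\|x\|_0=\max_t|x(t)|$, $\|x\|_{1,\infty}=\|x\|_0+\|\dot x\|_\infty$ and $\|(x,u)\|=\|x\|_0+\|u\|_2$. The open ball in $W$ with center $\bar w$ and radius $r$ is $B_W(\bar w,r)$. For $R>0$, put

$$\Phi_R(w)=\{z\in\Phi(w):\|z-\bar z\|\le R\},\qquad S_R(w)=\operatorname*{argmin}_{z\in\Phi_R(w)}I(z,w).$$

We denote the integrand of (1.1) by $\varphi(t,x,u,w)$. The symbol $\psi[t]$ is the value of a function $\psi$ along $(t,\bar x(t),\bar u(t),\bar w(t))$. Let

$$N_\rho(t)=\{(x,w)\in\mathbb R^n\times\mathbb R^k:|x-\bar x(t)|<\rho,\ |w-\bar w(t)|<\rho\}.$$

In the following hypotheses, $\rho>0$ is fixed and $L$ is any of $\varphi_1,\varphi_2,\varphi_3,f_1,f_2,g$.

$(H1)$ For a.e. $t$, the function $L(t,\cdot,\cdot)$ is twice continuously differentiable in $x$ on $N_\rho(t)$.

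$(H2)$ For a.e. $t$, the functions $L,L_x,L_{xx}$ are Lipschitz in $(x,w)$ on $N_\rho(t)$, with a constant independent of $t$. Moreover, $L[\cdot]$ and $L_x[\cdot]$ are essentially bounded.

$(H3)$ There is $\gamma>0$ such that $\varphi_3(\bar w(t))\ge\gamma$ a.e.

$(H4)$ $\operatorname{ess\,inf}_t|g_i[t]|>0$ for $i=1,\dots,m$.

The active sets are

$$T_{1i}=\{t:g_i[t]+\varepsilon\bar u_i(t)=0\},\qquad T_{2i}=\{t:\bar u_i(t)=0\}.$$

**Definition 2.1.** The critical cone $\mathscr C[\bar z]$ consists of all $(y,d)\in Z$ such that

- $(c_1)$ $\int_0^1(\varphi_x[t]\cdot y+\varphi_u[t]\cdot d)\,dt\le0$;
- $(c_2)$ $y(t)=\int_0^t(f_{1x}[s]y(s)+f_2[s]d(s))\,ds$ for all $t$;
- $(c_3)$ $g_{ix}[t]\cdot y+\varepsilon d_i\le0$ a.e. on $T_{1i}$, for each $i$;
- $(c_4)$ $d_i\le0$ a.e. on $T_{2i}$, for each $i$.

**Definition 2.2.** Let $\bar p:[0,1]\to\mathbb R^n$ be absolutely continuous, let $\bar\theta,\bar\vartheta\in L^2([0,1],\mathbb R^m)$, and set

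$$H(t,x,u)=\varphi+\bar p(t)\cdot(f_1+f_2u)+\bar\theta(t)\cdot(g+\varepsilon u)+\varepsilon\bar\vartheta(t)\cdot u,$$

where the data are taken at $w=\bar w(t)$. The triple $(\bar p,\bar\theta,\bar\vartheta)$ belongs to the multiplier set $\Lambda[\bar z]$ if $\bar p(1)=0$ and, a.e.,

$$\dot{\bar p}=-H_x[t],\qquad H_u[t]=0, \tag{2.1}$$

$$\bar\theta\ge0,\quad\bar\vartheta\ge0,\quad\bar\theta\cdot(g[t]+\varepsilon\bar u)=0,\quad\bar\vartheta\cdot\bar u=0. \tag{2.2}$$

The Hessian of the Lagrangian for such a triple is the quadratic form

$$Q(y,d)=\int_0^1\big(y\cdot H_{xx}[t]y+2d\cdot\varphi_{2x}[t]y+2\varphi_3(\bar w)|d|^2\big)dt,$$

where $H_{xx}[t]=\varphi_{1xx}[t]+\bar u\cdot\varphi_{2xx}[t]+\bar p\cdot f_{1xx}[t]+\bar\theta\cdot g_{xx}[t]$.

**Theorem 2.1.** *Assume $(H1)$–$(H3)$, and assume that some $(\bar p,\bar\theta,\bar\vartheta)\in\Lambda[\bar z]$ satisfies*

$$Q(y,d)>0\quad\text{for all }(y,d)\in\mathscr C[\bar z]\setminus\{(0,0)\}. \tag{2.3}$$

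*Then there are $R_*,l_*,\varepsilon_*>0$ with the following property. If $w\in B_W(\bar w,\varepsilon_*)$, then every $(\hat x_w,\hat u_w)\in S_{R_*}(w)$ is a locally optimal solution of $(P(w))$, belongs to $W^{1,\infty}([0,1],\mathbb R^n)\times L^\infty([0,1],\mathbb R^m)$, and satisfies*

$$\|\hat x_w-\bar x\|_0+\|\hat u_w-\bar u\|_2\le l_*\|w-\bar w\|_\infty^{1/2}. \tag{2.4}$$

*If $(H4)$ also holds, there are $l_1,\varepsilon_1>0$ such that*

$$\|\hat x_w-\bar x\|_{1,\infty}+\|\hat u_w-\bar u\|_\infty\le l_1\|w-\bar w\|_\infty^{1/2} \tag{2.5}$$

*whenever $w\in B_W(\bar w,\varepsilon_1)$ and $(\hat x_w,\hat u_w)\in S_{R_*}(w)$.*

The proof also yields a better exponent.

**Corollary 2.1.** *Under all the assumptions of Theorem 2.1, including $(H4)$, the numbers $l_1,\varepsilon_1$ can be chosen so that (2.5) holds with the exponent $1$ in place of $1/2$.*

**Remark 2.1.** Theorem 2.1 has all the conclusions of [5, Theorem 2.1], and its hypotheses follow from those made there. In particular, we have dropped the sign conditions from $(H3)$. The active sets in [5] are written as vector equalities. If these are read literally rather than componentwise, the critical cone can only grow, so the second-order condition of [5] implies (2.3) under either reading.

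## 3. Auxiliary results

From now on, $(H1)$–$(H3)$ are in force. The letter $C$ denotes constants which depend only on the data, the reference point and its multipliers. We use Gronwall's inequality in this form: if $y$ is absolutely continuous, $y(0)=0$ and $|\dot y|\le C|y|+\beta$ a.e., then $\|y\|_0\le \exp(C)\|\beta\|_1$.

Call a function of $(t,x,w)$ *bounded Lipschitz* if it is bounded and Lipschitz in $(x,w)$, uniformly for a.e. $t$. Sums, products and positive parts preserve this property. By $(H1)$ and $(H2)$, the functions $L,L_x,L_{xx}$ have it on $N_\rho(t)$.

We first make the data global in $x$. Decrease $\rho$ so that $\varphi_3(w(t))\ge\gamma/2$ a.e. for all $w\in B:=B_W(\bar w,\rho)$. Take a smooth function $\chi$ with compact support in $\{|x|<\rho\}$ which equals $1$ on $\{|x|\le\rho/2\}$. Multiply $\varphi_1,\varphi_2,f_1,g$ by $\chi(x-\bar x(t))$. This affects neither the hypotheses nor, as long as $R_*<\rho/2$, the conclusions. So we may assume that $L,L_x,L_{xx}$ are bounded Lipschitz for $x\in\mathbb R^n$ and $|w-\bar w(t)|<\rho$.

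Define the bounded Lipschitz functions

$$h=\varepsilon^{-1}\max\{g,0\},\quad a=f_1-f_2h,\quad b=\varphi_2-2\varphi_3h,\quad c=\varphi_1-\varphi_2\cdot h+\varphi_3|h|^2.$$

The substitution $u=v-h(t,x,w)$ turns (1.3) and (1.4) into

$$v\in K:=\{v\in L^2([0,1],\mathbb R^m):v\le0\text{ a.e.}\},$$

and it turns (1.2) into

$$\dot x=a(t,x,w)+f_2(t,w)v,\qquad x(0)=x_0. \tag{3.1}$$

Since $a$ is bounded and globally Lipschitz in $x$, equation (3.1) has a unique solution $x=x(v,w)$ for all $v\in L^2$ and $w\in B$. Put $z(v,w)=(x,\,v-h(\cdot,x,w))$. Then $z(\cdot,w)$ is a bijection of $K$ onto $\Phi(w)$, and the cost is

$$J(v,w):=I(z(v,w),w)=\int_0^1\varphi_3(w)|v|^2dt+G(v,w),$$

where

$$G(v,w)=\int_0^1\big(b(t,x,w)\cdot v+c(t,x,w)\big)dt.$$

Define $\bar v\in K$ by $z(\bar v,\bar w)=\bar z$. Let $M$ be a bound for $|h|$ and set

$$V=\{v\in L^2:\|v\|_2\le\|\bar u\|_2+M+1\}.$$

The ball $V$ has $\bar v$ in its interior and contains every $v$ with $\|z(v,w)-\bar z\|\le1$.

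In the next two lemmas, $\eta=\|v-v'\|_1+\|w-w'\|_\infty$, and a prime marks objects associated with $(v',w')$. Recall that $\|\cdot\|_1\le\|\cdot\|_2$.

**Lemma 3.1.** *For $(v,w),(v',w')\in V\times B$, the couples $(x,u)=z(v,w)$ and $(x',u')=z(v',w')$ satisfy*

$$\|x-x'\|_0+\|(u-v)-(u'-v')\|_\infty+|G(v,w)-G(v',w')|\le C\eta. \tag{3.2}$$

*In particular,*

$$\|z(v,w)-z(v',w')\|\le C(\|v-v'\|_2+\|w-w'\|_\infty). \tag{3.3}$$

*Proof.* By (3.1),

$$|\dot x-\dot x'|\le C\big(|x-x'|+|v-v'|+(1+|v|)|w-w'|\big)\quad\text{a.e.} \tag{3.4}$$

Gronwall's inequality gives $\|x-x'\|_0\le C\eta$. Since $u-v=-h(\cdot,x,w)$, the second term in (3.2) obeys the same bound. The integrands of $G(v,w)$ and $G(v',w')$ differ by at most $C|v-v'|+C(1+|v|)\eta$, which bounds the third term. $\square$

**Lemma 3.2.** *Assume $(H4)$. There are open balls $V_0\subset V$ and $B_0\subset B$, centered at $\bar v$ and $\bar w$, such that $G(\cdot,w)$ is Fréchet differentiable on $V_0$ for each $w\in B_0$. On $V_0\times B_0$, its gradient $q(v,w)$ satisfies*

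$$\|q(v,w)\|_\infty\le C,\qquad\|q(v,w)-q(v',w')\|_\infty\le C\eta. \tag{3.5}$$

*Proof.* By $(H2)$ and $(H4)$, there is $\sigma\in(0,\rho)$ such that, for a.e. $t$, each $g_i(t,\cdot,\cdot)$ has constant sign on $N_\sigma(t)$. On this set, $h_i(t,\cdot,\cdot)$ is either identically $0$ or identically $g_i(t,\cdot,\cdot)/\varepsilon$. Hence $a_x,b_x,c_x$ exist and are bounded Lipschitz there. By Lemma 3.1, we can choose $V_0$ and $B_0$ so that $(x(v,w)(t),w(t))\in N_\sigma(t)$ a.e. for all $(v,w)\in V_0\times B_0$.

Fix such a pair $(v,w)$ and evaluate all coefficients along $(x(v,w),w)$. For $e\in L^2$, define $\xi$ and the linear functional $\ell$ by

$$\dot\xi=a_x\xi+f_2e,\quad\xi(0)=0,\qquad\ell(e)=\int_0^1(b\cdot e+v\cdot b_x\xi+c_x\cdot\xi)\,dt.$$

Gronwall's inequality gives $\|\xi\|_0\le C\|e\|_1$, so $|\ell(e)|\le C\|e\|_1$. Since $(L^1)^*=L^\infty$, we have $\ell(e)=\int_0^1q\cdot e\,dt$ with $\|q\|_\infty\le C$.

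Let $v+e\in V_0$ and $y=x(v+e,w)-x(v,w)$. Then $\|y\|_0\le C\|e\|_1$ by Lemma 3.1, and $|\dot y-\dot\xi|\le C|y-\xi|+C|y|^2$. Hence $\|y-\xi\|_0\le C\|e\|_1^2$. Expanding $b$ and $c$ to first order gives

$$|G(v+e,w)-G(v,w)-\ell(e)|\le C\|e\|_1^2.$$

Thus $q$ is the gradient.

Finally, replace $(v,w)$ by $(v',w')$. By Lemma 3.1, the coefficients $a_x,f_2,b,b_x,c_x$ change by at most $C\eta$ in $L^\infty$. Therefore

$$|\dot\xi-\dot\xi'|\le C|\xi-\xi'|+C\eta(|\xi|+|e|),$$

and so $\|\xi-\xi'\|_0\le C\eta\|e\|_1$. It follows that $|\ell(e)-\ell'(e)|\le C\eta\|e\|_1$ for all $e\in L^2$, which is the second bound in (3.5). $\square$

The multipliers and condition (2.3) enter only through the following lemma.

**Lemma 3.3.** *If (2.3) holds for some triple in $\Lambda[\bar z]$, then there are $\alpha,r>0$ such that*

$$I(z,\bar w)\ge I(\bar z,\bar w)+\alpha\|z-\bar z\|^2\quad\text{for all }z\in\Phi_r(\bar w).$$

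*Proof.* We suppress $\bar w$. Let $z=\bar z+(y,d)$ be feasible. By (1.2)–(1.4) and (2.2),

$$\varphi(t,z)-\varphi[t]\ge H(t,z)-H[t]-\bar p\cdot\dot y.$$

Integrate by parts, using $y(0)=\bar p(1)=0$ and (2.1). This gives

$$\begin{aligned}I(z)-I(\bar z)&\ge\int_0^1\big(H(t,z)-H[t]-H_x[t]\cdot y-H_u[t]\cdot d\big)dt\\&\ge\tfrac12Q(y,d)-C\|(y,d)\|^3.\end{aligned} \tag{3.6}$$

The last step holds because the remainder in the second-order Taylor formula for $H$ is at most $C(1+|\bar u|+|\bar\theta|)|y|^3+C|y|^2|d|$ in absolute value.

Suppose the lemma fails. Then there are feasible couples $z_j=\bar z+r_j(y_j,d_j)$ with

$$0<r_j\le1/j,\qquad\|(y_j,d_j)\|=1,\qquad I(z_j)-I(\bar z)<r_j^2/j.$$

First-order expansions of the cost, the dynamics and the constraints give

$$\int_0^1(\varphi_x[t]\cdot y_j+\varphi_u[t]\cdot d_j)\,dt\le Cr_j,\qquad\|\dot y_j-f_{1x}[\cdot]y_j-f_2[\cdot]d_j\|_\infty\le Cr_j,$$

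$$g_{ix}[t]\cdot y_j+\varepsilon d_{ji}\le Cr_j\ \text{ a.e. on }T_{1i},\qquad d_{ji}\le0\ \text{ a.e. on }T_{2i}.$$

In particular, $(\dot y_j)$ is bounded in $L^2$. By the Arzelà–Ascoli theorem and weak compactness, we may assume that $y_j\to y$ uniformly and $d_j\rightharpoonup d$ in $L^2$. Weak limits preserve a.e. inequalities, and $y_j(0)=0$. So the four relations yield $(c_1)$–$(c_4)$, that is, $(y,d)\in\mathscr C[\bar z]$.

The first two terms of $Q(y_j,d_j)$ converge to those of $Q(y,d)$. Writing $d_j=d+(d_j-d)$ in the third term and using (3.6), we obtain

$$Q(y,d)+2\int_0^1\varphi_3(\bar w)|d_j-d|^2dt=Q(y_j,d_j)+o(1)\le o(1).$$

By (2.3) and $(H3)$, this forces $(y,d)=(0,0)$ and $\|d_j\|_2\to0$. Hence $\|(y_j,d_j)\|\to0$, a contradiction. $\square$

## 4. Proof of Theorem 2.1

Put $R_*=\min\{r/2,\rho/4,1\}$, with $r$ from Lemma 3.3. Let $w\in B$ and $\delta=\|w-\bar w\|_\infty$. Take any $\hat z=(\hat x_w,\hat u_w)\in S_{R_*}(w)$ and write $\hat z=z(v,w)$ with $v\in K\cap V$. All smallness conditions on $\delta$ below are independent of $\hat z$.

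**• Step 1. The $L^2$-estimate and local optimality.**

By (3.3), both $\|z(\bar v,w)-\bar z\|$ and $\|z(v,\bar w)-\hat z\|$ are at most $C\delta$. So for small $\delta$,

$$z(\bar v,w)\in\Phi_{R_*}(w),\qquad z(v,\bar w)\in\Phi_r(\bar w).$$

The first inclusion gives $J(v,w)\le J(\bar v,w)$, and the second allows us to apply Lemma 3.3. Also, $\|v-\bar v\|_2\le C\|z(v,\bar w)-\bar z\|$, because the inverse $(x,u)\mapsto u+h(\cdot,x,\bar w)$ of $z(\cdot,\bar w)$ is Lipschitz. With $D=J(\cdot,\bar w)-J(\cdot,w)$, we get

$$\|v-\bar v\|_2^2\le C\big(J(v,\bar w)-J(\bar v,\bar w)\big)\le C\big(D(v)-D(\bar v)\big). \tag{4.1}$$

By (3.2) and the Lipschitz continuity of $\varphi_3$, we have $|D|\le C\delta$ on $V$. Therefore

$$\|v-\bar v\|_2\le C\delta^{1/2}, \tag{4.2}$$

and (2.4) follows from (3.3).

For small $\delta$, (2.4) gives $\|\hat z-\bar z\|<R_*$. Hence $\hat z$ is a locally optimal solution of $(P(w))$. Since $z(\cdot,w)$ is continuous near $v$, the control $v$ is a local minimizer of $J(\cdot,w)$ on $K$. The same is true of $\bar v$ and $J(\cdot,\bar w)$, because $\bar z\in S_{R_*}(\bar w)$ by Lemma 3.3.

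**• Step 2. Regularity.**

Let $E\subset[0,1]$ be measurable. For $s\in(0,1)$, the control $v_s=(1-s\mathbf 1_E)v$ lies in $K\cap V$. For small $s$, local minimality and (3.2) give

$$0\le J(v_s,w)-J(v,w)\le-(2s-s^2)\frac\gamma2\int_E|v|^2dt+Cs\int_E|v|\,dt.$$

Divide by $s$ and let $s\to0$. Then

$$\int_E|v|\,(\gamma|v|-C)\,dt\le0,$$

where $C$ does not depend on $E$. The choice $E=\{t:\gamma|v(t)|>C\}$ shows that this set is null, so

$$\|v\|_\infty\le C/\gamma. \tag{4.3}$$

Thus $\hat u_w=v-h(\cdot,\hat x_w,w)\in L^\infty$, and $\hat x_w\in W^{1,\infty}$ by (3.1). This proves the first part of the theorem.

**• Step 3. The $L^\infty$-estimate.**

Assume $(H4)$. By (4.2), $(v,w)\in V_0\times B_0$ for small $\delta$. Since $K$ is convex, local minimality and Lemma 3.2 give

$$\int_0^1\big(2\varphi_3(w)v+q(v,w)\big)\cdot(v'-v)\,dt\ge0\quad\text{for all }v'\in K.$$

This says that $v$ is the projection of $-q(v,w)/(2\varphi_3(w))$ onto $K$ in $L^2$ with weight $\varphi_3(w)$. That projection is computed pointwise, and the same argument applies to $(\bar v,\bar w)$. Hence, a.e.,

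$$v=\min\Big\{0,-\frac{q(v,w)}{2\varphi_3(w)}\Big\},\qquad\bar v=\min\Big\{0,-\frac{q(\bar v,\bar w)}{2\varphi_3(\bar w)}\Big\}.$$

The map $\min\{0,\cdot\}$ is nonexpansive, and $\varphi_3$ is Lipschitz and at least $\gamma/2$. So (3.5) yields

$$\|v-\bar v\|_\infty\le C(\|v-\bar v\|_2+\delta).$$

Combining this with (3.2), (3.4) and (4.3), we obtain

$$\|\hat x_w-\bar x\|_{1,\infty}+\|\hat u_w-\bar u\|_\infty\le C(\|v-\bar v\|_2+\delta). \tag{4.4}$$

Now (2.5) follows from (4.2), and Theorem 2.1 is proved. $\square$

*Proof of Corollary 2.1.* By (3.5), for $v'\in V_0$ the gradient

$$\nabla D(v')=2\big(\varphi_3(\bar w)-\varphi_3(w)\big)v'+q(v',\bar w)-q(v',w)$$

has $L^2$-norm at most $C\delta$. The mean value theorem gives $D(v)-D(\bar v)\le C\delta\|v-\bar v\|_2$. Then (4.1) yields $\|v-\bar v\|_2\le C\delta$, and (4.4) gives the claim. $\square$
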